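# Closing the Surrogate Gap of InfoNCE on Augmentation Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive representations are usually trained with the InfoNCE loss. Existing downstream guarantees for this loss assume conditionally independent positive pairs, restrict the encoder class, or leave an error term that need not vanish at the optimum. Guarantees on general augmentation graphs have instead been proved for the spectral contrastive loss. We prove such a guarantee for InfoNCE, with unit-norm features and finitely many negative samples. We assume only that the graph Laplacian has at most $m$ eigenvalues below $\gamma$ and that a positive pair has different labels with probability at most $\alpha$. In dimension $O(\log m)$, at a suitable temperature and with enough negatives, the cross-entropy of the soft nearest-neighbor classifier is at most the excess contrastive loss plus $\tilde O(\sqrt{\alpha/\gamma}\,\log m+1/m)$. We also find a threshold for the negative sample size. For every $\kappa>0$ there are a dimension and an inverse-polylogarithmic $\alpha$ for which $m^{1+\kappa}$ negatives make the downstream error vanish on every admissible graph. With $m^{1-\kappa}$ negatives, there is a two-class graph on which every exact minimizer, at every temperature, performs at chance level. Finally, the guarantee is false for linear classifiers, whatever the dimension, temperature and negative sample size.

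## 1 Introduction

The InfoNCE loss (van den Oord et al., 2018) trains an encoder to pick out a second view of an input from among $K$ unrelated inputs, called negative samples. It underlies SimCLR (Chen et al., 2020) and MoCo (He et al., 2020). Features learned in this way classify well, and they often improve as $K$ grows far past the number of classes $C$.

A series of studies has sought to explain these observations by bounding a supervised loss in terms of the contrastive loss (Arora et al., 2019; Nozawa and Sato, 2021; Ash et al., 2022). Bao et al. (2022) obtained upper and lower bounds that hold for all $K$ and move closer as $K$ grows. Three difficulties remain. First, the two views are assumed independent given the class, which data augmentation violates. Second, the distance between the bounds tends to $4\ln\cosh\beta$ at inverse temperature $\beta$, so it does not vanish. Third, an upper bound that improves with $K$ does not show that small $K$ is harmful. Indeed, for disjoint equiprobable classes the minimizer does not depend on $K$ (Awasthi et al., 2022).

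HaoChen et al. (2021) removed conditional independence by working with the augmentation graph. Their analysis replaces InfoNCE by a quadratic loss whose minimizers are eigenvectors and in which $K$ plays no role. This leaves the following question: *Does minimizing InfoNCE on an augmentation graph recover the classes, and how many negative samples does it take?*

This study answers the question under the two assumptions used for the spectral loss.

- The excess InfoNCE loss bounds the supervised loss of the soft nearest-neighbor classifier, with coefficient one and a gap that can be made to vanish (Theorem 1 and Corollary 2). Logarithmic dimension suffices.
- Too few negatives force exact population minimizers to merge different classes (Theorem 4). Together with the upper bound, this gives a threshold at $K=m^{1\pm\kappa}$, where $m$ counts the small Laplacian eigenvalues (Corollary 5). The threshold applies even when $C=2$.
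- The linear-probe theorem for the spectral loss has no counterpart for InfoNCE (Theorem 6 and Proposition 7).

## 2 Formulation of Contrastive Learning

**Notation.** The unit sphere of $\mathbb R^d$ is $\mathbb S^{d-1}$, where $d\ge2$, and $p:=(d-1)/2$. For $b\ge0$, a fixed unit vector $w$, and $v$ uniform on the sphere, put
$$M_b:=1\big/\,\mathbb E_v\,e^{-b(1-v^\top w)}.$$
Roughly, $M_b$ counts the regions of the sphere that can be told apart at inverse temperature $b$. Lemma 8 shows that $(1+b/p)^p\le M_b\le e(1+2b/p)^p$.

**Augmentation graph.** Let $\mathcal X$ be a finite set of views. None of our upper bounds depends on its size. A positive pair $(x,x^+)$ is drawn from a symmetric distribution $P$ on $\mathcal X^2$ whose marginal $\mu$ has full support. The main example draws a natural input and augments it twice independently, and all our counterexamples have this form. The symbol $x'$ denotes an independent draw from $\mu$.

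Put $Tg(x):=\mathbb E[g(x^+)\mid x]$. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of the Laplacian $I-T$ on $L^2(\mu)$, with $\lambda_j:=\infty$ for $j>|\mathcal X|$.

**Contrastive loss.** Fix $\beta>0$ and $K\ge1$. For an encoder $f:\mathcal X\to\mathbb S^{d-1}$, define
$$D(x,x'):=\beta\big(1-f(x)^\top f(x')\big),\qquad a(f):=\mathbb E\big[1-f(x)^\top f(x^+)\big].$$
Draw negatives $x_1^-,\dots,x_K^-$ independently from $\mu$, and write $D_0:=D(x,x^+)$ and $D_k:=D(x,x_k^-)$. The InfoNCE loss is
$$R_{\rm cont}(f):=\mathbb E\ln\Big(1+\sum_{k=1}^Ke^{D_0-D_k}\Big)=\mathbb E\Big[D_0+\ln\sum_{k=0}^Ke^{-D_k}\Big].$$
Let $R^*_{\rm cont}$ be its minimum over encoders with the same $d$, $\beta$ and $K$. A constant encoder has loss $\ln(K+1)$. We call $f$ *admissible* if $R_{\rm cont}(f)\le\ln(K+1)$. Every minimizer is admissible.

**Evaluation of representations.** Let $y:\mathcal X\to[C]$ be the downstream labeling. The *kernel mean classifier* has class scores and total score
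$$u_c(x):=\mathbb E_{x'}\big[e^{-D(x,x')}\mathbb 1\{y(x')=c\}\big],\qquad u(x):=\sum_cu_c(x).$$
Its cross-entropy is
$$R_{\rm ker}(f):=\mathbb E\Big[-\ln\frac{u_{y(x)}(x)}{u(x)}\Big].$$
The mean classifier of Arora et al. (2019) averages over a class inside the exponential, whereas this classifier averages outside it. The loss $R_{\rm ker}$ is the population soft nearest-neighbor loss (Goldberger et al., 2004; Frosst et al., 2019).

Given $n$ labeled examples $x_1,\dots,x_n$ drawn independently from $\mu$, the corresponding rule is
$$\hat y_n(x):=\arg\max_c\sum_{i:\,y(x_i)=c}e^{\beta f(x)^\top f(x_i)}.$$
This is the weighted nearest-neighbor evaluation of Wu et al. (2018), without truncation of the neighbor list.

## 3 Surrogate Bounds on Augmentation Graphs

This section states the results. Appendix A contains the lemmas and Appendix B the proofs.

### 3.1 Assumptions

**(A1) Few clusters.** We have $\lambda_{m+1}\ge\gamma$ for some integer $m\ge1$ and some $\gamma\in(0,1]$.

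**(A2) Labels rarely change.** We have $\mathbb P(y(x)\ne y(x^+))\le\alpha$.

These are the assumptions of HaoChen et al. (2021) in eigenvalue form. A class may consist of many clusters of unequal mass, so $m$ can be much larger than $C$. We do not assume that any encoder approximates the density ratio of $P$.

### 3.2 Main Results

Define the increasing function $\psi(s):=s\,(1+\ln(1+C/s))$, with $\psi(0):=0$.

**Theorem 1.** *Assume (A1) and (A2), and let $\zeta:=2(1+\beta)M_\beta/K$. For every encoder $f$ and every $b\in[0,\beta]$,*
$$R_{\rm ker}(f)\le R_{\rm cont}(f)-R^*_{\rm cont}+\Delta,$$
*where*
$$\Delta:=\beta\alpha+\zeta+\psi\Big(\frac m{M_b}\Big)+\psi\Big(\frac{\alpha+b\,a(f)}\gamma\Big).$$
*If $f$ is admissible, then $a(f)\le(\ln M_\beta+\zeta)/\beta$.*

The last statement removes the dependence of the gap on $f$. The resulting bound on $\Delta$ decreases in $K$. Tuning $b$ and $\beta$ gives the following rate.

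**Corollary 2.** *Assume (A1) and (A2) with $\alpha\in(0,1]$. Let $\delta\in(0,1/2)$, $L:=\ln(m/\delta)$ and $d\ge2L+1$, and suppose that $\alpha dL\le\gamma$. Take $\beta=2\sqrt{dL/(\alpha\gamma)}$ and any $K\ge2(1+\beta)M_\beta/\delta$. Then every admissible $f$ satisfies*
$$R_{\rm ker}(f)\le R_{\rm cont}(f)-R^*_{\rm cont}+\tilde O\Big(\sqrt{\alpha dL/\gamma}+\delta\Big),$$
*where $\tilde O$ hides logarithmic factors in $C$, $1/\alpha$, $1/\gamma$ and $1/\delta$.*

Although the classifier is nonparametric, the number of labels it needs is controlled by $M_\beta$.

**Proposition 3.** *For every encoder, $\mathbb P(\hat y_n(x)\ne y(x))\le4R_{\rm ker}(f)+4M_\beta/n$.*

The next theorem shows that a large $K$ is necessary. It applies to exact minimizers and to arbitrary downstream classifiers.

**Theorem 4.** *For every even $m$ and every $\alpha\in(0,1/2]$, there are an augmentation graph and a balanced binary labeling that satisfy (A1) with $\gamma=1$ and (A2), and have the following property. Suppose that $\delta\in(0,1)$ and*
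$$K\le\frac{\alpha^2}4\Big(\frac\delta{30d}\Big)^dm^{1-1/d}.\tag{1}$$
*Then for every $\beta>0$, every minimizer $f$ of $R_{\rm cont}$, and every function $h$,*
$$\mathbb P\big(h(f(x))\ne y(x)\big)\ge\tfrac12-2\delta.$$

The exponents in the upper and lower bounds meet.

**Corollary 5 (threshold for the negative sample size).** *Fix $\kappa\in(0,1)$ and $\gamma\in(0,1]$, and let $m\to\infty$ through even integers. Put*
$$\Lambda:=\ln m,\qquad s:=4/\kappa,\qquad p:=\Big\lceil\frac{\Lambda}{s\ln\Lambda}\Big\rceil,\qquad d:=2p+1,\qquad\alpha:=\Lambda^{-s-4}.$$

1. *Let $\beta=p\Lambda^{s+3}$ and $K,n\ge m^{1+\kappa}$. Uniformly over graphs and labelings satisfying (A1), (A2) and $C\le m$, every admissible encoder with excess contrastive loss $o(1)$ has $\mathbb P(\hat y_n(x)\ne y(x))=o(1)$.*
2. *There is such a graph with $C=2$ on which, for all $K\le m^{1-\kappa}$ and all $\beta>0$, every classifier built on any minimizer has error at least $1/2-o(1)$.*

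Finally, the kernel mean classifier cannot be replaced by a linear one.

**Theorem 6.** *Let $\alpha\in(0,1/2)$, let $q\ge(6/\alpha)^3$ be an integer, and put $m=q^2$. There is an augmentation graph made of $m$ clusters, of any prescribed common size, with the following properties.*

1. *(A1) holds with $\gamma=1$. Every labeling of the clusters satisfies (A2), and is linearly separable under the minimizers of the spectral contrastive loss in dimension $m$.*
2. *For all $d$, $\beta$ and $K$, the features of every minimizer of $R_{\rm cont}$ span at most $3q-2$ dimensions.*
3. *For each such minimizer, the error of the best affine classifier, averaged over all binary labelings of the clusters, is at least $\frac12-\sqrt{3(\ln q)/q}$.*

At low temperature, the failure already occurs with two well-connected classes.

**Proposition 7.** *For every $N\ge1$ there is a balanced two-class augmentation graph satisfying (A1) and (A2) with $m=2$, $\gamma=1/5$ and $\alpha=1/(1+\cosh^N1)$, for which the following holds. For all $K\ge1$, $\beta\ge N$ and $d\ge2N+1$, every minimizer gives the two classes the same mean, and every affine classifier on it has error at least $1/4$.*

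### 3.3 Discussion

**Why the bound holds.** In limited dimension the InfoNCE problem is nonconvex, and the proof makes no attempt to find its minimizers. It compares $f$ with the encoder obtained by rotating each class independently at random.

The rotation preserves all within-class similarities and costs at most $\beta\alpha$ in alignment. In expectation, it replaces the other classes by a uniform background. It therefore lowers the loss by nearly $R_{\rm ker}(f)$, provided that most points see their own class at a density well above that background. Assumption (A1) supplies this density: a well-aligned encoder that spreads points too thinly would produce more than $m$ slowly varying functions on the graph.

**Why negatives help.** Some positive pairs join unrelated inputs. When the dimension is too small to accommodate these pairs, they pull the whole embedding together. The negatives resist this pull, but with small $K$ there is little reward for distinguishing many clusters. In Theorem 4 the optimum becomes so crowded that clusters with different labels coincide exactly.

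The restriction on the dimension matters for exact minimizers. If an encoder realizes the density ratio of $P$, it is optimal for every $K$. For approximate minimizers, $K$ must be of order $m$ in every dimension (Remark 12).

**Scope.** The results concern population losses and do not address optimization. Our choices of $\beta$ are larger than those common in practice. We do not know whether the $\sqrt\alpha$ rate in Corollary 2 is optimal.

## 4 Comparison with Existing Work

**Surrogate bounds comparison.** The table summarizes the closest guarantees.

| Reference | Loss | Setting | Guarantee |
|---|---|---|---|
| Bao et al. (2022) | InfoNCE | Conditional independence | Two-sided bound of width at least $4\ln\cosh\beta$ |
| Awasthi et al. (2022) | InfoNCE | Conditional independence, disjoint equiprobable classes | The minimizer is a regular simplex |
| Zhang et al. (2025); Wang et al. (2026) | InfoNCE | General positive pairs | Bound with an additional intra-class variance or discrepancy of $f$ |
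| Lin and Mei (2025) | InfoNCE | Bounded density ratio | Bound by the excess over the best unrestricted score |
| HaoChen et al. (2021) | Spectral | (A1), (A2) | Linear error $O(\alpha/\gamma)$ in dimension $m$ |
| This work | InfoNCE | (A1), (A2) | Kernel loss $\tilde O(\sqrt{\alpha/\gamma}\log m+1/m)$ in dimension $O(\log m)$ |

The benchmark for the excess loss is important. An encoder of limited dimension can remain far from the best unrestricted score even after exact minimization. The excess in Theorem 1 is zero at every minimizer. To our knowledge, no earlier result gives vanishing downstream error for InfoNCE minimizers from (A1) and (A2) alone, or a threshold in $K$ for such minimizers.

**Related literature.** Parulekar et al. (2023) prove that InfoNCE preserves clusters for restricted classes of hypercube-valued encoders. Li et al. (2026) prove a calibration inequality for retrieval. Nguyen et al. (2026) show that class imbalance can merge minority classes, whereas the graph in Theorem 4 is balanced. InfoNCE is closely related to stochastic neighbor embedding (Hu et al., 2023), whose optimum separates well-separated Euclidean clusters (Shaham and Steinerberger, 2017). Jing et al. (2022) explain dimensional collapse through training dynamics, and Theorem 6 exhibits it at the global optimum.

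**Remark on techniques.** The large-$K$ limit in Lemma 10 is due to Wang and Isola (2020). Whiteley (2026) proved convergence to it at rate $O(e^{4\beta}/K)$, and we need a constant that is polynomial in $\beta$ for fixed $d$. The dimension count in Lemma 9 is in the spirit of arguments on small-set expansion (Arora et al., 2015; Lee et al., 2014). Two devices in the lower bounds come from Awasthi et al. (2022): merging points onto a random representative, and treating the loss as a convex function of the Gram matrix. We do not settle their conjecture on exact monotonicity in $K$.

## 5 Conclusion

Under the usual assumptions on the augmentation graph, the excess InfoNCE loss controls a supervised loss, and logarithmic dimension is enough. In the regime of Corollary 5, the worst-case number of negatives is nearly linear in the number of small Laplacian eigenvalues, even for binary tasks. The classifier that InfoNCE controls is the soft nearest-neighbor rule. Guarantees for linear evaluation require further assumptions.

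---

# Appendix

We use the normalized kernel and densities
$$h_b(v,w):=M_b\,e^{-b(1-v^\top w)},\qquad z(x):=M_\beta\,u(x),\qquad z_y(x):=M_\beta\,u_{y(x)}(x).$$
The kernel $h_b(\cdot,w)$ has mean one under the uniform distribution, and $h_0\equiv1$. We abbreviate positive semidefinite as PSD.

## A Useful Lemmas

**Lemma 8.** *(a) For $b\ge0$, $(1+b/p)^p\le M_b\le e(1+2b/p)^p$. (b) For $0\le b\le\beta$, the kernel $h_\beta-h_b$ is PSD on the sphere.*

*Proof.* (a) For uniform $v$, the variable $B=(1-v^\top w)/2$ has the ${\rm Beta}(p,p)$ distribution. Write $B=G/(G+G')$ with $G,G'$ independent ${\rm Gamma}(p,1)$ variables. The sum $G+G'$ is independent of $B$ and has mean $2p$. Jensen's inequality gives
$$(1+b/p)^{-p}=\mathbb E\,e^{-(b/p)(G+G')B}\ge\mathbb E\,e^{-2bB}=1/M_b.$$
In the other direction,
$$1/M_b\ge\mathbb E\,e^{-2bG/G'}=\mathbb E(1+2b/G')^{-p}\ge\exp\big\{-p\ln(p+2b)+p\,\mathbb E\ln G'\big\}.$$
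The standard digamma bound $\mathbb E\ln G'\ge\ln p-1/p$ finishes this part.

(b) By the Funk–Hecke formula, $h_b$ acts on spherical harmonics of degree $j$ with eigenvalue $I_{\nu+j}(b)/I_\nu(b)$. Here $\nu=d/2-1$ and $I_\nu$ is the modified Bessel function. The eigenvalue is a product of the nonnegative ratios
$$\frac{I_{r+1}(b)}{I_r(b)}=\frac{\mathrm d}{\mathrm db}\ln\int_{-1}^1e^{bt}(1-t^2)^{r-1/2}\,\mathrm dt,\qquad r=\nu,\dots,\nu+j-1.$$
Each ratio is nondecreasing in $b$, because a log-moment-generating function is convex. Hence all eigenvalues of the continuous kernel $h_\beta-h_b$ are nonnegative. ∎

**Lemma 9.** *For every encoder, $\mathbb E[1/z]\le1$ and $\mathbb E[1/z_y]\le C$. Under (A1) and (A2), for all $b\in[0,\beta]$ and $t>0$,*
$$\mathbb P\big(z_y(x)\le t\big)\le\frac{mt}{M_b}+\frac{\alpha+b\,a(f)}\gamma.$$

*Proof.* Put $H_b(x,x'):=h_b(f(x),f(x'))\,\mathbb 1\{y(x)=y(x')\}$. By Lemma 8(b) and the Schur product theorem, $H_\beta-H_b$ is PSD. The kernel $H_\beta$ is symmetric and nonnegative, and $\mathbb E_{x'}H_\beta(x,x')=z_y(x)$. Since $g(x)g(x')\le(g(x)^2+g(x')^2)/2$, every $g:\mathcal X\to\mathbb R$ satisfies
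$$\mathbb E[g(x)g(x')H_b(x,x')]\le\mathbb E[g(x)g(x')H_\beta(x,x')]\le\mathbb E[g^2z_y].\tag{2}$$
Take $b=0$ and $g=\mathbb 1\{y=c\}/z_y$. Then (2) gives $(\mathbb Eg)^2\le\mathbb Eg$, so $\mathbb Eg\le1$. Summing over $c$ gives $\mathbb E[1/z_y]\le C$. Applying this to the constant labeling gives $\mathbb E[1/z]\le1$.

For the tail bound, note that $H_b/M_b$ is PSD with unit diagonal. Write it as $\Phi(x)^\top\Phi(x')$ with unit vectors $\Phi(x)$. Then
$$\tfrac12\mathbb E\|\Phi(x)-\Phi(x^+)\|^2=\mathbb E\big[1-H_b(x,x^+)/M_b\big]\le\alpha+b\,a(f).$$
Let $\Psi$ be the coordinatewise projection of $\Phi$ onto the Laplacian eigenfunctions with eigenvalue below $\gamma$. There are at most $m$ of these, so $\Psi$ takes values in a subspace $W$ of dimension at most $m$. The identity $\langle g,(I-T)g\rangle=\frac12\mathbb E(g(x)-g(x^+))^2$, applied to each coordinate, gives
$$\mathbb E\,{\rm dist}(\Phi(x),W)^2\le\mathbb E\|\Phi-\Psi\|^2\le\frac{\alpha+b\,a(f)}\gamma.\tag{3}$$

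Let $S:=\{z_y\le t\}$, fix a unit vector $w$, and set $g:=\mathbb 1_S\,w^\top\Phi$. By the Cauchy–Schwarz inequality and (2),
$$(\mathbb Eg^2)^2=\big(w^\top\mathbb E[g\Phi]\big)^2\le\|\mathbb E[g\Phi]\|^2\le\frac{\mathbb E[g^2z_y]}{M_b}\le\frac t{M_b}\,\mathbb Eg^2.$$
Thus $\mathbb E[\mathbb 1_S(w^\top\Phi)^2]\le t/M_b$. Summing over an orthonormal basis of $W$ yields
$$\mu(S)=\mathbb E\big[\mathbb 1_S\|\Phi\|^2\big]\le\frac{mt}{M_b}+\mathbb E\,{\rm dist}(\Phi(x),W)^2.$$
Now apply (3). ∎

**Lemma 10.** *Let $\bar R(f):=\beta a(f)+\mathbb E\ln z+\ln(K/M_\beta)$. Every encoder satisfies*
$$-(1+2\beta)\frac{M_\beta}K\le R_{\rm cont}(f)-\bar R(f)\le\frac{M_\beta}K.$$

*Proof.* We have $\bar R(f)=\beta a(f)+\mathbb E\ln(Ku)$, and Lemma 9 gives $\mathbb E[1/u]\le M_\beta$. Since $e^{-D_0}\le1$, Jensen's inequality over the negatives gives
$$R_{\rm cont}(f)\le\beta a(f)+\mathbb E\ln(1+Ku)\le\bar R(f)+\mathbb E\frac1{Ku}.$$

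For the lower bound, let $V:=\sum_{k=1}^Ke^{-D_k}/(Ku(x))$. Dropping $e^{-D_0}$ shows that $R_{\rm cont}(f)\ge\bar R(f)+\mathbb E\ln V$. Given $x$, the variable $V$ has mean one and variance at most $1/(Ku(x))$. Moreover, $V\ge e^{-2\beta}$. For $v\ge e^{-2\beta}$, Taylor's formula gives
$$\frac{v-1-\ln v}{(v-1)^2}=\int_0^1\frac{1-s}{(1-s+sv)^2}\,\mathrm ds\le\int_0^1\frac{\mathrm ds}{1-s+sv}=\frac{\ln v}{v-1}\le1+2\beta.$$
The last step uses $\frac{\ln v}{v-1}\le1+\max\{0,\ln(1/v)\}$. Therefore $\mathbb E\ln V\ge-(1+2\beta)\,\mathbb E[1/(Ku)]$. ∎

**Lemma 11.** *Suppose $P(x,x)>0$ for all $x$. Then $R_{\rm cont}$ is a strictly convex function of the Gram matrix $G(x,x')=f(x)^\top f(x')$ on the set of PSD matrices with unit diagonal.*

*Proof.* Each outcome of the sampling contributes a log-sum-exp of affine functions of $G$, which is convex. Fix $x\ne x'$. With positive probability, the anchor and the positive both equal $x$ and all negatives equal $x'$. This outcome contributes $\ln(1+Ke^{\beta(G(x,x')-1)})$, which is strictly convex in $G(x,x')$. ∎

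## B Proofs of Main Results

### B.1 Proof of Theorem 1

Let $U_1,\dots,U_C$ be independent Haar-distributed orthogonal matrices, and define $f^U(x):=U_{y(x)}f(x)$. Inner products within a class are unchanged. The inner product of two points from different classes is distributed as $v^\top w$ with $v$ uniform. Writing $z^U$ for the density $z$ of $f^U$, we obtain
$$\mathbb E_U\,a(f^U)\le a(f)+\alpha,\qquad\mathbb E_U\,z^U(x)=z_y(x)+\mu\{x':y(x')\ne y(x)\}\le z_y(x)+1.$$
The upper bound in Lemma 10 and Jensen's inequality give
$$R^*_{\rm cont}\le\mathbb E_UR_{\rm cont}(f^U)\le\beta a(f)+\beta\alpha+\mathbb E\ln(z_y+1)+\ln\frac K{M_\beta}+\frac{M_\beta}K.$$
Subtract this from the lower bound in Lemma 10 for $f$. Since $R_{\rm ker}(f)=\mathbb E\ln(z/z_y)$, the result is
$$R_{\rm ker}(f)\le R_{\rm cont}(f)-R^*_{\rm cont}+\beta\alpha+\zeta+\mathbb E\ln(1+1/z_y).\tag{4}$$

Set $\theta:=m/M_b$ and $\eta:=(\alpha+b\,a(f))/\gamma$. Lemma 9 and Markov's inequality give
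$$\mathbb P(z_y\le t)\le\min\{Ct,\ \theta t+\eta,\ 1\}\le\min\{Ct,\eta\}+\min\{\theta t,1\}.$$
We integrate this bound using the identities
$$\mathbb E\ln\Big(1+\frac1{z_y}\Big)=\int_0^\infty\frac{\mathbb P(z_y\le t)}{t(1+t)}\,\mathrm dt,\qquad\int_0^\infty\frac{\min\{At,B\}}{t(1+t)}\,\mathrm dt=A\ln\Big(1+\frac BA\Big)+B\ln\Big(1+\frac AB\Big).$$
With $(A,B)=(C,\eta)$ and $(A,B)=(\theta,1)$, they give $\mathbb E\ln(1+1/z_y)\le\psi(\eta)+\psi(\theta)$. Together with (4), this proves the first claim.

For the second claim, Lemma 9 gives $\mathbb E\ln z\ge-\ln\mathbb E[1/z]\ge0$. If $f$ is admissible, Lemma 10 then yields
$$\beta a(f)\le\ln M_\beta+\ln(1+1/K)+(1+2\beta)M_\beta/K\le\ln M_\beta+\zeta,$$
where we used $M_\beta\ge1$. ∎

### B.2 Proof of Corollary 2

Let $\sigma:=\sqrt{\alpha dL/\gamma}\le1$ and $b:=2L\le\beta$. Since $p\ge L$ and $(1+b/p)^p$ increases with $p$, Lemma 8 gives $M_b\ge3^L\ge m/\delta$. We also have $\zeta\le\delta$, $\beta\alpha=2\sigma$ and $\alpha/\gamma\le\sigma$.

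Since $\beta/p=O((\alpha\gamma)^{-1/2})$, Lemma 8 gives $\ln M_\beta+\zeta=O(d\ln\frac2{\alpha\gamma})$. Hence $b\,a(f)/\gamma=O(\sigma\ln\frac2{\alpha\gamma})$. Substituting into Theorem 1,
$$\Delta\le2\sigma+\delta+\psi(\delta)+\psi\Big(O\big(\sigma\ln\tfrac2{\alpha\gamma}\big)\Big)=\tilde O(\sigma+\delta).\qquad∎$$

### B.3 Proof of Proposition 3

Fix $x$. Let $W:=\sum_ie^{-D(x,x_i)}$, and let $W'$ be the part of this sum with $y(x_i)\ne y(x)$. A mistake implies $W'\ge W/2$, so either $W\le nu(x)/2$ or $W'\ge nu(x)/4$.

By Chebyshev's inequality, the first event has probability at most $4/(nu(x))$. By Markov's inequality, the second has probability at most $4(1-u_{y(x)}/u)\le-4\ln(u_{y(x)}/u)$. Average over $x$ and use $\mathbb E[1/u]\le M_\beta$. ∎

### B.4 Proof of Theorem 4

Let $\mathcal X=[m/2]\times\{\pm1\}$ with uniform $\mu$, and label each point by its sign. Call $(i,+1)$ and $(i,-1)$ *twins*. Put $\rho:=\alpha/2$. Given $x$, the positive is

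- $x$ itself with probability $1-2\rho$,
- the twin of $x$ with probability $\rho$,
- a uniform point of $\mathcal X$ with probability $\rho$.

This distribution arises by drawing two independent uniform views from a random singleton, a random twin pair, or all of $\mathcal X$, with probabilities $1-3\rho$, $2\rho$ and $\rho$. The label changes with probability $3\rho/2\le\alpha$. Assumption (A1) holds because $|\mathcal X|=m$.

Fix a minimizer $f$. Put $g:=\sqrt\beta f$, so that $D(x,x')=\|g(x)-g(x')\|^2/2$. Define $\nu(x):=\mu\{x':D(x,x')\le1\}$, and call $x$ *crowded* if $\nu(x)>16/(\rho m)$. Condition (1) implies $K<\rho m/16$.

**Step 1: crowded twins coincide.** Suppose that twins $A,B$ are both crowded and that $f(A)\ne f(B)$. Let $f^A$ map both twins to $f(A)$, let $f^B$ map both to $f(B)$, and let $\tilde f$ exchange their images. These three encoders agree with $f$ elsewhere. Write $\ell_x$ for the expected loss given the anchor $x$.

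Consider an anchor $x\notin\{A,B\}$ and fix the positive and the negatives. Let $\Sigma(f):=\sum_{k=0}^Ke^{-D_k}$. For some $\tau\in[0,1]$,
$$\Sigma(f)=\tau\Sigma(f^A)+(1-\tau)\Sigma(f^B),\qquad\Sigma(\tilde f)=(1-\tau)\Sigma(f^A)+\tau\Sigma(f^B).$$
The values of $D_0$ under $f$ and $\tilde f$ have the same sum as those under $f^A$ and $f^B$. By symmetry, $\ell_x(\tilde f)=\ell_x(f)$. Concavity of the logarithm therefore gives $\ell_x(f^A)+\ell_x(f^B)\le2\ell_x(f)$.

Under $f^A$ the anchors $A$ and $B$ have equal expected losses, and likewise under $f^B$. Consequently,
$$\frac{R_{\rm cont}(f^A)+R_{\rm cont}(f^B)}2-R_{\rm cont}(f)\le\frac{\ell_A(f^A)-\ell_A(f)+\ell_B(f^B)-\ell_B(f)}m.\tag{5}$$

With all other distances from $A$ fixed, $\ell_A$ is a convex function $\varphi(t)$ of $t=D(A,B)$, and $\varphi(0)=\ell_A(f^A)$. Its derivative is
$$\varphi'(0)=\mathbb E\big[\mathbb 1\{x^+=B\}-w_B\big],$$
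where $w_B$ is the total softmax weight at $t=0$ of the candidates equal to $B$.

With probability at most $K/m$, some negative equals $B$, and then the integrand is at least $-1$. Otherwise the integrand is nonnegative. In the latter case it is at least $1/(1+e)>1/4$ if $x^+=B$ and some negative has $D_k\le1$. Since $1-(1-\nu)^K\ge\frac12\min\{1,K\nu\}$, we get
$$\varphi'(0)\ge\frac\rho4\Big(1-(1-\nu(A))^K-\frac Km\Big)-\frac Km\ge\frac\rho8\min\{1,K\nu(A)\}-\frac{2K}m>0.$$
Thus $\ell_A(f)>\ell_A(f^A)$, and similarly $\ell_B(f)>\ell_B(f^B)$. By (5), this contradicts the optimality of $f$.

**Step 2: the embedding has small spread.** Let $r:=3(K/\rho)^{1/(d-1)}\ge3$. We claim that
$$\mathbb E\|g(x)-g(x')\|\le3dr.\tag{6}$$
If $\beta<dr^2/4$, this follows from $\|g\|=\sqrt\beta$.

Otherwise we build a competitor. Draw $\omega_i$ independently and uniformly from $[-r/2,r/2]^{d-1}$. Give both twins of pair $i$ the scaled feature $(\omega_i,\sqrt{\beta-\|\omega_i\|^2})$. Every value of $D$ is then at most $dr^2$. For points in different pairs, the mean of $e^{-D}$ over the $\omega_i$ is at most $(\sqrt{2\pi}/r)^{d-1}\le\rho/K$.

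In the first two branches of the positive distribution, $D_0=0$ and the loss is at most $\sum_{k\ge1}e^{-D_k}$. In the third branch it is at most $dr^2+\ln(K+1)$. Since $\ln(K+1)\le\ln(K/\rho)\le dr/3$,
$$R_{\rm cont}(f)\le K\Big(\frac2m+\frac\rho K\Big)+\rho\big(dr^2+\ln(K+1)\big)\le2\rho dr^2.\tag{7}$$

We now bound $R_{\rm cont}(f)$ from below, keeping only the third branch. There the loss is at least $\max\{D_0-D_1,0\}$, and $x,x^+,x_1^-$ are independent. Let $Y,Y'$ be independent copies of $g(x)-g(x')$, also independent of the anchor. By symmetry and the triangle inequality,
$$R_{\rm cont}(f)\ge\frac\rho2\,\mathbb E|g(x)^\top Y'|\ge\frac\rho4\,\mathbb E|Y^\top Y'|.$$
With the convention $0/0=0$,
$$\mathbb E|Y^\top Y'|\ge\mathbb E\frac{(Y^\top Y')^2}{\|Y\|\|Y'\|}=\Big\|\mathbb E\frac{YY^\top}{\|Y\|}\Big\|_F^2\ge\frac{(\mathbb E\|Y\|)^2}d.$$
Combining these bounds with (7) gives $(\mathbb E\|Y\|)^2\le8d^2r^2$, which proves (6).

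**Step 3: most points are crowded.** By (6) and Markov's inequality, some ball of radius $3dr/\delta$ contains $g(x)$ with probability at least $1-\delta$. The volumetric covering bound partitions this ball into at most
$$\Big(1+\frac{6\sqrt2\,dr}\delta\Big)^d\le\Big(\frac{10dr}\delta\Big)^d=\Big(\frac{30d}\delta\Big)^d\Big(\frac K\rho\Big)^{d/(d-1)}$$
cells of diameter at most $\sqrt2$.

Condition (1) gives $K/\rho\le(\rho m)^{1-1/d}(\delta/(30d))^d$. Since $d^2/(d-1)\ge d+1$, the number of cells is at most $\rho m\delta/(30d)\le\rho m\delta/16$. A cell containing an uncrowded point has mass at most $16/(\rho m)$. So the uncrowded points, inside or outside the ball, have total mass at most $2\delta$.

By Step 1, twin pairs of total mass at least $1-4\delta$ are each mapped to a single point. Any classifier errs on at least one member of each such pair. ∎

**Remark 12.** Take the same points and labels with $x^+=x$, so that $\alpha=0$, and let $d$ be arbitrary. Inequality (5) holds for every encoder. If $n_B$ counts the negatives equal to $B$, then $\ell_A(f^A)-\ell_A(f)\le\mathbb E\ln(1+n_B)\le K/m$. Starting from a minimizer, we can therefore merge the $m/2$ pairs one at a time, at a cost of at most $2K/m^2$ each. The resulting encoder has excess loss at most $K/m$ and downstream error at least $1/2$.

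### B.5 Proof of Corollary 5

For part 1, take $b=ep\Lambda^s$, which is at most $\beta$ for large $m$. Lemma 8 gives
$$M_b\ge(e\Lambda^s)^p\ge e^pm,\qquad\ln M_\beta\le1+p\ln(3\Lambda^{s+3})=\big(1+\tfrac34\kappa+o(1)\big)\Lambda.$$
Hence $\zeta$ and $M_\beta/n$ are at most $m^{-\kappa/4+o(1)}$. Also $\beta\alpha=p/\Lambda=o(1)$ and $b\,a(f)=O(\Lambda^{-2})$. Since $C\le m$, the two $\psi$ terms in Theorem 1 are $O(\Lambda e^{-p})$ and $O(1/\Lambda)$. Thus $\Delta=o(1)$, and Proposition 3 completes the proof.

For part 2, apply Theorem 4 with $\delta=1/\ln\Lambda$. We have $d\ln(30d/\delta)=(\kappa/2+o(1))\Lambda$. The right side of (1) is therefore $m^{1-\kappa/2-o(1)}$, which exceeds $m^{1-\kappa}$ for large $m$. ∎

### B.6 Proof of Theorem 6

**The graph.** Let $\mathcal X=\mathbb Z_q^2\times[J]$ with uniform $\mu$, where the first coordinate names the cluster. Let $L_1,L_2,L_3$ be the subgroups generated by $(1,0)$, $(0,1)$ and $(1,1)$. Let $S$ be the set of their $3(q-1)$ nonzero elements, and let $O$ be the set of all other nonzero elements of $\mathbb Z_q^2$.

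The positive is obtained by adding an offset $\xi_0$ to the cluster and resampling the second coordinate uniformly. The offset is $0$ with probability $1-\alpha$ and uniform on $S$ otherwise. Equivalently, two independent uniform views are drawn from a random coset of a random $L_i$ with probability $\alpha q/(q-1)$, and from a random cluster otherwise.

On functions of the cluster, the eigenvalues of $T$ are at least $1-2\alpha>0$. On their orthogonal complement, $T=0$. Minimizers of the spectral contrastive loss are best PSD approximations of $T$ of the given rank (HaoChen et al., 2021, Lemma 3.2). In dimension $m$, their coordinates therefore span all functions of the cluster. This proves part 1.

**Reduction to characters.** For $g:\mathbb Z_q^2\to\mathbb R$, define the convex function
$$F(g):=\mathbb E\ln\Big(1+\sum_{k=1}^Ke^{\beta(g(\xi_k)-g(\xi_0))}\Big),$$
where $\xi_1,\dots,\xi_K$ are independent and uniform. Let $\mathcal G$ be the convex hull of the real parts of the characters of $\mathbb Z_q^2$. This is the set of real positive definite functions with value one at $0$.

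Given a Gram matrix on $\mathcal X$, let $\bar g(\xi)$ be its average over all pairs of points whose clusters differ by $\xi$. Jensen's inequality, conditional on the offsets, shows that its loss is at least $F(\bar g)$. The function $\bar g$ is positive definite and $\bar g(0)\le1$. Adding the constant $1-\bar g(0)$ puts it in $\mathcal G$ and leaves $F$ unchanged. So every encoder has loss at least $\min_{\mathcal G}F$.

Call a nontrivial character *special* if it is trivial on some $L_i$. Any two of these subgroups generate the group, so there are $3(q-1)$ special characters. The sum $\sum_{\xi\in S}\chi(\xi)$ equals $q-3$ for a special character and $-3$ for any other nontrivial character. The average of the special characters is
$$g_1(\xi)=\frac{q\,\#\{i:\xi\in L_i\}-3}{3(q-1)}.$$
Put $g_t:=1-t+tg_1$, and choose $t\in[0,1]$ to minimize $F(g_t)$. We show that $g_t$ minimizes $F$ on all of $\mathcal G$.

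**The gradient at $g_t$.** Let $n_0(\xi)$ be the expected total softmax weight of the negatives with offset $\xi$, given $\xi_0=0$. Let $n_1(\xi)$ be the same quantity given $\xi_0\in S$. Both functions are constant on $S$ and on $O$, and we write $n_j(S)$ and $n_j(O)$ for these values. Since $g_t\le g_t(0)$, we have $n_1\ge n_0$.

The partial derivatives of $F/\beta$ at a point of $O$ and at a point of $S$ are
$$v_O=(1-\alpha)n_0(O)+\alpha n_1(O),\qquad v_S=(1-\alpha)n_0(S)+\alpha n_1(S)-\frac\alpha{|S|}\sum_\xi n_1(\xi).$$
The terms containing $n_1(S)$ cancel in $v_S$. Therefore
$$\begin{aligned}|S|(v_O-v_S)&=(1-\alpha)|S|\big(n_0(O)-n_0(S)\big)+\alpha\big(n_1(0)+(q^2-1)n_1(O)\big)\\&\ge\alpha\big(n_0(0)+(q^2-1)n_0(O)\big)-|S|\,n_0(S).\end{aligned}$$

Write $e_\xi:=e^{\beta g_t(\xi)}\le e_0$ and $Z:=\sum_{k=2}^Ke_{\xi_k}$. Then
$$n_0(\xi)=\frac K{q^2}\,\mathbb E\frac{e_\xi}{e_\xi+e_0+Z}\in\Big[\frac{Ae_\xi}2,\ Ae_\xi\Big],\qquad A:=\frac K{q^2}\,\mathbb E\frac1{e_0+Z}.$$
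The function $g_t$ is affine in $\#\{i:\xi\in L_i\}$, which equals $3$, $1$ and $0$ on $\{0\}$, $S$ and $O$. Hence $e_S=e_0^{1/3}e_O^{2/3}$, and so $e_0+(q^2-1)e_O\ge(q^2-1)^{2/3}e_S$. It follows that
$$|S|(v_O-v_S)\ge Ae_S\Big(\frac\alpha2(q^2-1)^{2/3}-3(q-1)\Big)\ge0.$$
The last inequality uses $\alpha\ge6q^{-1/3}$ and $q-1\le q^{-1/3}(q^2-1)^{2/3}$.

**Optimality.** On $\mathcal G$, the linearization of $F/\beta$ at $g_t$ is, up to a constant,
$$\Gamma(g)=v_O\sum_{\xi\ne0}g(\xi)-(v_O-v_S)\sum_{\xi\in S}g(\xi).$$
The first sum equals $-1$ for every nontrivial character. Since $v_O\ge v_S$, the special characters minimize $\Gamma$ among the nontrivial ones. Thus $\min_{\mathcal G}\Gamma=\min\{\Gamma(g_0),\Gamma(g_1)\}$. The choice of $t$ makes $\Gamma(g_t)$ at most this minimum. By convexity, $g_t$ minimizes $F$ on $\mathcal G$.

The Gram matrix on $\mathcal X$ defined by $g_t$ has loss $F(g_t)$ and rank at most $3q-2$. If $d\ge3q-2$, it is feasible, and Lemma 11 shows that every minimizer has this Gram matrix. If $d<3q-2$, the rank bound is immediate. This proves part 2.

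**Affine classifiers.** Fix a minimizer and a slice $\mathbb Z_q^2\times\{j\}$. Affine classifiers on its features have VC dimension at most $3q-1$. By Sauer's lemma they produce at most $q^{6q}$ sign patterns on the slice.

Under a uniformly random labeling of the clusters, the error of each pattern has mean $1/2$ and is sub-Gaussian with variance proxy $1/(4q^2)$. The expected minimum error on the slice is therefore at least
$$\frac12-\sqrt{\frac{2\ln q^{6q}}{4q^2}}=\frac12-\sqrt{\frac{3\ln q}q}.$$
The minimum error on $\mathcal X$ is at least the average of the minimum errors on the slices. This proves part 3. ∎

### B.7 Proof of Proposition 7

Let $\mathcal X=\{1,2\}\times\{\pm1\}^N$, labeled by the first coordinate. Define unit vectors in $\mathbb R^{2N}$ by $f_0(1,v)=(v,0)/\sqrt N$ and $f_0(2,v)=(0,v)/\sqrt N$. Let
$$P(x,x')\propto e^{Nf_0(x)^\top f_0(x')}=e^{-N}\,\mathbb E_{G\sim\mathcal N(0,I)}\big[e^{\sqrt NG^\top f_0(x)}\,e^{\sqrt NG^\top f_0(x')}\big].$$
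The right side exhibits $P$ as a mixture of pairs of independent, identically distributed views. The marginal is uniform, and the label changes with probability $\alpha=1/(1+\cosh^N1)$.

Apart from the two-dimensional space of functions of the label, an eigenbasis of $T$ consists of the degree-$j$ parities supported on one class, for $j\ge1$. Their eigenvalues are $(1-\alpha)\tanh^j1<4/5$. Hence $\lambda_3\ge1/5$.

For $\beta\ge N$, consider $f=(\sqrt{N/\beta}\,f_0,\ \sqrt{1-N/\beta})$, padded with zeros if necessary. Its score $\beta f(x)^\top f(x')$ is the log density ratio of $P$ plus a constant. The softmax then equals the true posterior of the position of the positive among the shuffled candidates. So $f$ minimizes the loss for every $K$ (van den Oord et al., 2018). By Lemma 11, every minimizer equals $f$ up to an orthogonal map.

Both classes are centrally symmetric about the point $(0,\sqrt{1-N/\beta})$, so their means coincide. An affine classifier assigns the label of this center to at least one member of each symmetric pair. It therefore errs on at least half of the other class. ∎

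## C Discussion on Relaxing Assumptions

**Overlapping latent classes.** Consider the latent class model of Arora et al. (2019) and Bao et al. (2022). There the operator $T$ has rank at most $C$, so (A1) holds with $m=C$ and $\gamma=1$. Let $y$ be the Bayes classifier and let $\varepsilon_0$ be its error. Both views share a latent class, so (A2) holds with $\alpha=2\varepsilon_0$. Theorem 1 thus applies with arbitrary class priors and overlapping classes. The error of any classifier against the latent class exceeds its error against $y$ by at most $\varepsilon_0$.

**Restricted encoders.** The proof of Theorem 1 uses $R^*_{\rm cont}$ only through the inequality $R^*_{\rm cont}\le\mathbb E_UR_{\rm cont}(f^U)$. It may therefore be replaced by the infimum over any class of encoders that contains the classwise rotations of $f$.

Assumption (A1) is used only in (3), where it is applied to functions of $(f(x),y(x))$. It suffices to have an $m$-dimensional space $V\subseteq L^2(\mu)$ such that
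$$\tfrac12\,\mathbb E\big(g(x)-g(x^+)\big)^2\ge\gamma\,{\rm dist}(g,V)^2$$
for these functions $g$. This is an inductive-bias condition of the kind studied for the spectral loss by HaoChen and Ma (2023).
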